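# The Limits of Belief Affirming and Optimism in Averaging Processes

Claude

*Autonomous unpublished manuscript*

A player who best replies, in continuous time, to a time-consistent, non-nostalgic average of history is known to be belief affirming. We determine how far time consistency can be relaxed when the play of the others is unrestricted. For random payoffs and convergence in probability, an arbitrary averaging function is belief affirming if and only if it is forgetful and asymptotically time-consistent in a cut norm. For averaging functions with bounded revision rates, we find the exact condition for belief affirming in all games. Among stationary averaging functions only the exponential ones are belief affirming, while the Rosy Theorem holds exactly when the reciprocal of the Laplace transform has a completely monotone second derivative. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

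## 1. INTRODUCTION

Suppose that a finite game is played repeatedly in continuous time, and fix one of the players. At date $t$ she gives weight $f(t,\tau)$ to each earlier date $\tau$. She forms a belief by averaging the past moves of the others with these weights, and chooses a best reply, from which she expects a payoff $E(t)$. The same weights, applied to her own past payoffs, yield an average $W(t)$. The process is *belief affirming* if $E(t)-W(t)\to0$.

This notion is due to Monderer, Samet, and Sela [12]. They proved that it holds whenever $f$ is *time-consistent* and *non-nostalgic*. The first condition says that the relative weight of two past dates is never revised, and the second that enough weight goes to the present. They showed by examples that neither condition can simply be dropped. For fictitious play they also proved the *Rosy Theorem*: up to a vanishing term, the player expects at least what she has earned.

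Most related work concerns particular weights. Fudenberg and Levine studied regret under uniform weights [4], under averaging within categories of dates [5], and under recursive discounting and a related form of limited memory [6]. Zapechelnyuk [16] and Schneider and Vodrahalli [14] showed that natural rules based on a sliding window suffer persistent regret. Gofer and Mansour [7] and Guzmán, Mehta, and Mortazavi [8] proved analogues of the Rosy Theorem for regularized replies to the unweighted history. We know of no earlier necessary and sufficient condition on the weights, either for belief affirming or for the Rosy Theorem. This paper provides three.

In Section 2 we allow every averaging function. We fix the path of the others, draw the player's payoffs at random, and ask for convergence in probability. *Belief affirming in this sense holds if and only if the player forgets every initial interval and is weakly time-consistent.* Weak time consistency means that, for any one set of dates, most of her remembered selves gave that set about the relative weight that she gives it now. Under mild regularity, it is therefore necessary for belief affirming in the original sense. If, in addition, the weight of a date never increases, then a belief affirming $f$ must be asymptotic in total variation to one of the functions of [12].

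In Section 3 we return to the original definition, for differentiable weights whose rates of revision are bounded. Time consistency then says that a certain kernel vanishes. *Belief affirming in all games holds if and only if the player is non-nostalgic and this kernel tends to zero in a cut norm.* When the condition fails, we construct a counterexample in a $2\times2$ game.

In Section 4 we study stationary weights, proportional to $k(t-\tau)$. Only exponential $k$ are belief affirming, but optimism survives in an infinite-dimensional class. *The Rosy Theorem holds if and only if $(1/\hat k)''$ is completely monotone*, where $\hat k$ is the Laplace transform. For gamma densities this means a shape parameter between 1 and 2.

In Section 5 we show that the cut norms cannot be replaced by total variation. In one example the weights used today and tomorrow are asymptotically singular, and yet beliefs are affirmed in probability. In another the weights are within a factor $1+O(1/t)$ of those of fictitious play, and belief affirming fails.

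All our statements concern one player, with the play of the others unrestricted. Such play is part of an averaging process in the sense of [12], since opponents with constant payoffs may follow any path. We make no claim about narrower classes of opponents.

## 2. BELIEF AFFIRMING IN PROBABILITY

Let $S$ be the player's finite strategy set, $\Omega$ the finite set of joint moves of the others, and $u:S\times\Omega\to R$ her payoff function. Put $\|u\|=\max|u|$. A *path* is a right continuous function on $[0,\infty)$ with finitely many values, and finitely many jumps in each bounded interval.

An *averaging function* is a measurable $f(t,\tau)\ge0$ such that $f(t,\cdot)$ is a probability density on $[0,t]$ for each $t>0$. Unlike [12], we do not require continuity in $\tau$. Let $\mu_t$ be the measure with this density, and write $\mu_ty=\int y\,d\mu_t$.

For a measure $\mu$, let $\mu^\tau$ be $\mu$ conditioned on $[0,\tau]$. For probability measures put $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and note that
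$$\|\mu^\tau-\nu^\tau\|\le 2\|\mu-\nu\|/\mu[0,\tau].\tag{1}$$

Given a path $\omega$ in $\Omega$, the *belief* $b(t)\in\Delta(\Omega)$ is the distribution of $\omega$ under $\mu_t$. A *process* consists of $\omega$, a date $t_1>0$, and a path $\sigma$ in $S$ such that $\sigma(t)$ is a best reply to $b(t)$ for all $t\ge t_1$. Put
$$E(t)=\max_{a\in S}\int u(a,\omega(\tau))\,\mu_t(d\tau),\qquad W(t)=\int u(\sigma(\tau),\omega(\tau))\,\mu_t(d\tau),$$
and $G=E-W$. We call $f$ *belief affirming* if $G(t)\to0$ for every process in every game.

Following [12], $f$ is *time-consistent* if $f(t,\tau)=F(\tau)/\int_0^tF$ for a continuous $F\ge0$, and *non-nostalgic* if $\int_1^\infty f(t,t)\,dt=\infty$. By [12, Section 5], the two properties together imply that $f$ is belief affirming.

Now fix $S$, $\Omega$, $\omega$, $t_1$, and the path $\sigma$ before $t_1$. Draw the entries of $u$ independently from the standard normal distribution. From $t_1$ on, let the player use her first best reply in a fixed ordering of $S$. Her play is measurable, although it need not be a path. We call $f$ *belief affirming in probability* if $G(t)\to0$ in probability for all such data. Any distribution of $u$ with a positive density gives the same notion.

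Call $f$ *regular* if, for every $s$, the function $t\mapsto\mu_t[0,s]$ is continuous and locally of bounded variation on $(0,\infty)$.

**LEMMA 1.** *A regular belief affirming function is belief affirming in probability.*

*Proof.* For $a\ne a'$, the difference between their expected payoffs under $b(t)$ is continuous and locally of bounded variation. By Banach's indicatrix theorem, such a function takes almost every value only finitely often on each compact interval. Adding a constant to $u(a,\cdot)$ shifts the difference by that constant. By Fubini's theorem, for almost every $u$ the ties after $t_1$ are therefore locally finite. After a change at the dates of ties, the play is a path. Hence $G(t)\to0$ almost surely. ∎

Call $f$ *forgetful* if $\mu_t[0,s]\to0$ for every $s$. For time-consistent functions this is equivalent to being non-nostalgic. Time consistency implies $\mu_\tau=\mu_t^\tau$, and we measure the failure of this identity by
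$$\delta(t)=\sup_B\int\big|\mu_\tau(B)-\mu_t^\tau(B)\big|\,\mu_t(d\tau).$$
The supremum, over Borel sets, stands outside the integral. Thus $\delta(t)$ is, within a factor of 2, a cut norm in the sense of Frieze and Kannan [2]. We call $f$ *weakly time-consistent* if $\delta(t)\to0$.

**THEOREM A.** *An averaging function is belief affirming in probability if and only if it is forgetful and weakly time-consistent.*

Sufficiency rests on Hannan's idea [9] that random payoffs make best replies stable. For necessity we compare two paths that differ on one interval and are almost irrelevant to the player afterwards. The comparison reveals the distribution of her beliefs on that interval.

*Proof.* Below, $C$ denotes constants depending only on $|S|$ and $|\Omega|$, and $|p-p'|$ is the $\ell^1$ distance on $\Delta(\Omega)$. Let $z\in R^\Omega$ have independent, identically distributed, centered normal coordinates. Let $\rho(p,p')$ be the probability that exactly one of $z\cdot p$ and $z\cdot p'$ is positive. This is the angle between $p$ and $p'$ divided by $\pi$, so
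$$C^{-1}|p-p'|\le\rho(p,p')\le C|p-p'|.\tag{2}$$
Applying this to the differences of rows of $u$ gives
$$\Pr(\text{the best replies to }p\text{ and }p'\text{ differ})\le C|p-p'|.\tag{3}$$

*Sufficiency.* Fix $t$. Let $b^*(\tau)$ be the distribution of $\omega$ under $\mu_t^\tau$, and $\sigma^*(\tau)$ the first best reply to it. As in [12], the function $\tau\mapsto\max_a\int_0^\tau u(a,\omega)\,d\mu_t$ is absolutely continuous, with derivative $u(\sigma^*(\tau),\omega(\tau))f(t,\tau)$ almost everywhere. Hence $E(t)=\int u(\sigma^*,\omega)\,d\mu_t$, and
$$|G(t)|\le2\|u\|\big(\mu_t[0,t_1]+\mu_t\{\tau\ge t_1:\sigma(\tau)\ne\sigma^*(\tau)\}\big).$$
By (3), the last measure has expectation at most $C\int|b-b^*|\,d\mu_t\le C|\Omega|\,\delta(t)$. So $G(t)\to0$ in probability.

*Necessity.* Let $S=\{0,1\}$. If $\Omega$ is a singleton and strategy 0 is played before $t_1=s$, then $G(t)=(u(1)-u(0))^+\mu_t[0,s]$. Thus $f$ is forgetful.

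From now on let $\Omega=\{1,2,3,4\}$ and $t_1=1$, and let strategy 0 be played before $t_1$ and at ties. We first show that
$$G(t_n,\omega_n)\to0\text{ in probability, for all }t_n\to\infty\text{ and all paths }\omega_n.\tag{4}$$
If $\omega$ and $\omega'$ agree on $[s,t)$, and $\sigma,\sigma'$ are the corresponding plays, then
$$|G(t,\omega)-G(t,\omega')|\le\|u\|\big(4\mu_t[0,s]+2\mu_t\{\sigma\ne\sigma'\}\big).$$
By (3), the last measure has expectation at most $C\int\mu_\tau[0,s]\,\mu_t(d\tau)$. For fixed $s$ this tends to zero, by forgetfulness. So the difference tends to zero in probability, uniformly in the two paths.

If (4) fails, pass to a subsequence on which $\mathbb E\min(1,|G(t_n,\omega_n)|)\ge c>0$. Make it so sparse that changing $\omega_n$ before $t_{n-1}$ alters this expectation by less than $c/2$. The path equal to $\omega_n$ on each $[t_{n-1},t_n)$ then contradicts our hypothesis. This proves (4).

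In the definition of $\delta(t)$ it suffices to consider finite unions of intervals $[s,s')$, since they approximate every Borel set with respect to the finite measure $\int(\mu_\tau+\mu_t^\tau)\,\mu_t(d\tau)$. Take any sequence of dates $t\to\infty$ and such sets $B=B_t$, and write $\mu=\mu_t$.

Fix $N$, and divide $[0,t)$ into consecutive intervals $I_0,\dots,I_{N-1}$ of $\mu$-measure $1/N$. Fix $j\ge1$, and write $I=I_j=[q,q')$. Eventually $q>1$. Let $\omega$ equal 1 on $B\cap[0,q)$, 2 on the rest of $[0,q)$, 3 on $I$, and 4 afterwards. Let $\omega'$ be the same path with 3 replaced by 4. Let $b$ and $b^*$ refer to $\omega$.

Subtracting $u(0,\cdot)$ from both rows changes neither $G$ nor the play. So we may take the rows to be $0$ and $z=u(1,\cdot)-u(0,\cdot)$. Put $Y=\int_0^qz_{\omega(\tau)}\,\mu(d\tau)$. The payoffs before $q$ are the same on both paths. Therefore, with an error of at most $4|z_4|$,
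$$G(t,\omega)-G(t,\omega')\approx(Y+z_3\mu(I))^+-Y^+-z_3\,\mu\{\tau\in I:z\cdot b(\tau)>0\}.$$
Since $\mu$ has no atoms, the right side equals $z_3X$, where
$$X=\mu\{\tau\in I:z\cdot b^*(\tau)>0\}-\mu\{\tau\in I:z\cdot b(\tau)>0\}.$$
The variable $z_3X$ is independent of $z_4$. Hence, for $\eta>0$,
$$\Pr(|z_3X|>5\eta)\Pr(|z_4|<\eta)\le\Pr\big(|G(t,\omega)|+|G(t,\omega')|>\eta\big).$$
By (4), $z_3X\to0$ in probability. As $z_3\neq0$ almost surely and $|X|\le1$, we get $\mathbb E|X|\to0$.

Let $p=b^*(q)$. By Fubini's theorem,
$$\int_I\rho(b,p)\,d\mu=\mathbb E\,\big|\mu\{\tau\in I:z\cdot b(\tau)>0\}-\mu(I)1_{\{z\cdot p>0\}}\big|,$$
and the same holds for $b^*$. Thus $\int_I\rho(b,p)\,d\mu\le\int_I\rho(b^*,p)\,d\mu+\mathbb E|X|$.

For $\tau\in I$ we have $|b^*(\tau)-p|\le2/(j+1)$. Also, because $p_3=0$,
$$|\mu_\tau(B)-\mu^\tau(B)|\le|b(\tau)-p|+|b^*(\tau)-p|.$$
By (2), the integral of the left side over $I$ is at most $C/(jN)+o(1)$. Summing over $j$, and bounding the contribution of $I_0$ by $1/N$, gives $\limsup\delta(t)\le C(1+\log N)/N$. Let $N\to\infty$. ∎

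In two natural classes, Theorem A leads back to the functions of [12]. Call $f$ *fading* if $f(t,\tau)$ is nonincreasing in $t$. Call it *stationary* if $f(t,\tau)=k(t-\tau)/H(t)$, where $k$ is a probability density on $[0,\infty)$ and $H(t)=\int_0^tk>0$ for all $t>0$. Stationary functions are regular.

**COROLLARY 1.** *A regular fading function $f$ is belief affirming in probability if and only if*
$$\int_0^t|f(t,\tau)-g(t,\tau)|\,d\tau\to0$$
*for some time-consistent, non-nostalgic $g$. In particular, such a $g$ exists if $f$ is belief affirming.*

*Proof.* If $g$ exists, then $f$ is forgetful. Moreover $\delta(t)\to0$ by (1), since $\mu_t[0,\tau]$ is uniformly distributed on $[0,1]$ when $\tau$ has law $\mu_t$.

Conversely, let $f$ be forgetful with $\delta(t)\to0$. We claim that
$$\sup\{\|\mu_\tau-\mu_t^\tau\|:\ \tau\le t,\ \mu_t[0,\tau]\ge\tfrac12\}\to0.\tag{5}$$
Fix $0<\eta<1/2$. If $\mu_t[0,\tau]\ge1-\eta$, fading gives $\mu_\tau\ge(1-\eta)\mu_t^\tau$, and the distance is at most $\eta$.

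Otherwise choose $I=[\tau,\tau']$ with $\mu_t(I)=\eta$. For $B\subset[0,\tau]$ and $s\in I$ we have $\mu_\tau(B)\ge\mu_s(B)$ and $\mu_t^s(B)\ge\mu_t^\tau(B)-2\eta$. Averaging over $s\in I$ with respect to $\mu_t$ yields
$$\mu_\tau(B)\ge\mu_t^\tau(B)-2\eta-\delta(t)/\eta.$$
This proves (5).

Let $s_0=1$, and use continuity and forgetfulness to choose $s_{n+1}$ with $\mu_{s_{n+1}}[0,s_n]=1/2$. Then $s_n\to\infty$, because a finite limit $s$ would give $1/2\ge\mu_s[0,s_n]\to1$. Let $\nu$ equal $\mu_1$ on $[0,1]$ and $2^{n+1}\mu_{s_{n+1}}$ on $(s_n,s_{n+1}]$, so that $\nu[0,s_n]=2^n$.

Put $d_n=\|\mu_{s_n}-\nu^{s_n}\|$. By (5), $d_{n+1}\le d_n/2+o(1)$, so $d_n\to0$. For $s_n\le t\le s_{n+1}$, (1) and (5) give $\|\mu_t-\nu^t\|\le4d_{n+1}+o(1)$. Finally, take a positive continuous $F$ within $L^1$ distance 1 of the density of $\nu$. Its integral is infinite, and it defines the required $g$. ∎

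**COROLLARY 2.** *A stationary function is belief affirming, in either sense, if and only if $k$ is almost everywhere an exponential density.*

*Proof.* Exponential densities give time-consistent, non-nostalgic functions. Conversely, suppose $\delta(t)\to0$, and put $Q=1-H$. Taking $B=[0,t-x]$ and letting $t\to\infty$ gives
$$\int_0^x|Q(x-v)-Q(x)/Q(v)|\,k(v)\,dv=0.$$
Thus the closed set $\{v\ge0:Q(v+w)=Q(v)Q(w)\text{ for all }w\ge0\}$ contains the support of $k$. It is closed under sums, so $Q>0$ everywhere. It is then also closed under nonnegative differences. Not being discrete, it equals $[0,\infty)$, and $Q$ is exponential. ∎

## 3. BELIEF AFFIRMING IN ALL GAMES

When the path of the others may be tailored to the payoffs, small inconsistencies can be exploited by holding the player near indifference, as in the discrete-time miscoordination examples of [3] and [12, Section 4]. What matters then is the speed at which weights are revised.

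We say that $f$ has *bounded revision* if, for $t\ge1$, both $f$ and $\partial_tf$ are continuous, $f(t,t)>0$, and
$$|\partial_tf(t,\tau)|\le C_0\,f(t,t)f(t,\tau)$$
for some constant $C_0$. Time-consistent functions with $F>0$ qualify, with $C_0=1$. Define
$$\psi(t,\tau)=\frac{\partial_tf(t,\tau)}{f(t,t)}+f(t,\tau),\qquad\psi_ty=\int_0^t\psi(t,\tau)y(\tau)\,d\tau.$$
The proof in [12] rests on the identity $\psi=0$. For non-nostalgic $f$, define $t^+$ by $\int_t^{t^+}f(s,s)\,ds=1$, and put
$$\varepsilon(t)=\sup_{|y|\le1}\int_t^{t^+}|\psi_sy|\,f(s,s)\,ds.$$

**THEOREM B.** *An averaging function with bounded revision is belief affirming if and only if it is non-nostalgic and $\varepsilon(t)\to0$. Otherwise belief affirming fails in a game with $|S|=|\Omega|=2$.*

*Proof.* Playing a strictly dominated strategy before $t_1$ shows that a belief affirming $f$ is forgetful. Since $\mu_t[0,1]\ge\exp(-C_0\int_1^tf(s,s)\,ds)$, it is non-nostalgic.

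So assume that $f$ is non-nostalgic, and use $1+\int_1^tf(s,s)\,ds$ as the time variable after date 1. This preserves processes, the bound $C_0$, and the condition on $\varepsilon$. It makes $f(t,t)=1$ and $t^+=t+1$. With $L=C_0+1$, we have $|\psi|\le Lf$ and $\psi_t1=0$. For bounded $y$ and almost every $t\ge1$,
$$\frac d{dt}\mu_ty=y(t)-\mu_ty+\psi_ty.\tag{6}$$

*Sufficiency.* Put $y_a(\tau)=u(a,\omega(\tau))$ and $x(\tau)=y_{\sigma(\tau)}(\tau)$. By (6), for almost every large $t$,
$$G'(t)=-G(t)+\psi_ty_{\sigma(t)}-\psi_tx.$$
Thus $|G'+G|\le\sum_a|\psi_ty_a|+|\psi_tx|$. The integral of this bound over $[t,t+1]$ is at most $(|S|+1)\|u\|\varepsilon(t)$. Hence $G(t)\to0$.

*Necessity.* Let $f$ be forgetful, with $\limsup\varepsilon(t)>\varepsilon_0$ for some $0<\varepsilon_0\le1$. Let $\eta\le\varepsilon_0/(100L^2)$ be the reciprocal of a positive integer, and put
$$\alpha=\frac1{16L},\qquad c=\frac{\alpha\varepsilon_0\eta}{10}.$$

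The opponent follows a path $y$ in $\{-1,1\}$. A *risky* strategy pays $y(t)$, and a *safe* strategy pays a constant $\theta$. The player is safe before date 1. Afterwards she is risky when $\mu_ty>\theta$. Denote the resulting gap by $G(t,y,\theta)$.

By (6), $t\mapsto\mu_ty$ is piecewise continuously differentiable. Call $\theta$ *good* on $[1,T]$ if it is not the value of this function at a critical point, a break point, or an endpoint. The other values form a compact set, which is null by Sard's theorem, so the good values are open and dense. At a good value, ties occur finitely often and $G(T,y,\cdot)$ is continuous.

It suffices to prove the following claim.

*Claim.* Given $y$ on $[0,T)$ and a nondegenerate closed interval $\Theta\subset[-\frac12,\frac12]$, we can extend $y$ to some $[0,T')$ with $T'>T+1$, and find a nondegenerate closed interval $\Theta'\subset\Theta$ of values that are good on $[1,T']$, such that $|G(T',y,\theta)|>c$ for $\theta\in\Theta'$.

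Indeed, iterate the claim and take $\theta$ in all the intervals. The play is then a path, after a change at ties, and $G$ does not tend to zero.

To prove the claim, fix $\theta$ in the interior of $\Theta$. There are arbitrarily large $s$, and functions $|y_0|\le1$, such that
$$\int_I|\psi_ty_0|\,dt\ge\varepsilon_0\eta,\qquad I=[s,T'],\quad T'=s+\eta.$$
Below, $o(1)$ refers to $s\to\infty$. For $\tau\le t$ in $I$, bounded revision gives $1/3\le f(t,\tau)\le3$, and hence $|\psi(t,\tau)|\le3L$.

We first build a real-valued payoff stream $\theta+z$ that keeps the player indifferent throughout $I$. Put $z=y-\theta$ on $[0,T)$ and $z=\alpha(y_0-\kappa)$ on $[T,s)$, where the constant $\kappa$ makes $\mu_sz=0$. By forgetfulness, $|\kappa|\le2$ for large $s$. On $I$, define $z$ by the integral equation
$$z(t)=-\psi_tz.$$
As $3L\eta\le0.03$, the contraction principle gives a unique solution that is continuous on $I$, and
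$$\sup_I|z|\le(3L\alpha+o(1))/0.97\le4L\alpha=\tfrac14.$$
By (6), $\mu_tz=0$ on $I$.

The functions $z$ and $\alpha(y_0-\kappa)$ differ only on $[0,T)$ and on $I$. On $I$ they differ by at most $7L\alpha$. Since $\psi_t1=0$, for $t\in I$ we obtain
$$|z(t)+\alpha\psi_ty_0|\le21L^2\alpha\eta+o(1)\le\alpha\varepsilon_0/4.$$
Fix $s$ large enough for these estimates. Then
$$\int_I|z|\,d\mu_{T'}\ge\alpha\varepsilon_0\eta/4>2c.$$
So the player's choices on $I$ matter, although she is indifferent.

Next we steer these choices. Multiplying a polynomial approximation of $z$ on $I$ by $t-s$, we obtain a nonzero polynomial $h$ with $h(s)=0$ and
$$\int_Iz\,\operatorname{sign}h\;d\mu_{T'}>2c.\tag{7}$$
Let $w$ vanish before $s$ and solve $w(t)=h'(t)+h(t)-\psi_tw$ on $I$. By (6), $\mu_tw=h(t)$ there. For small $\beta>0$, the functions $y_\pm=\theta+z\pm\beta w$ take values in $[-1,1]$, and $\mu_ty_\pm=\theta\pm\beta h(t)$ on $I$.

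Finally, approximate $y_\pm$, in the weak* topology of $L^\infty[0,T']$, by paths $y_\pm^m$ in $\{-1,1\}$ that extend $y$ and agree with each other before $s$. Choose $\theta_m\to\theta$ good for both paths. For each $t\in I$ we have $\mu_ty_\pm^m\to\theta\pm\beta h(t)$. So the indicators of risky play converge almost everywhere on $I$ to $1_{\{\pm h>0\}}$. The payoffs before $s$ cancel, and therefore
$$\lim_m\big[G(T',y_-^m,\theta_m)-G(T',y_+^m,\theta_m)\big]=\int_Iz\,\operatorname{sign}h\;d\mu_{T'}+O(\beta).$$
By (7), for small $\beta$ and large $m$, one of the two gaps exceeds $c$ in absolute value. Take that path, and let $\Theta'$ be a small closed interval around $\theta_m$. ∎

## 4. OPTIMISM IN STATIONARY PROCESSES

Let $f$ be stationary, and put
$$\hat k(s)=\int_0^\infty e^{-sx}k(x)\,dx,\qquad\Phi(s)=1/\hat k(s)\quad(s>0).$$
Corollary 2 says that $f$ is belief affirming exactly when $\Phi''=0$. Recall that a function $\varphi$ on $(0,\infty)$ is *completely monotone* if $(-1)^n\varphi^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem, these are the Laplace transforms of positive measures on $[0,\infty)$.

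**THEOREM C** (The Range of the Rosy Theorem). *For a stationary averaging function the following are equivalent.*

(a) *$\Phi''$ is completely monotone.*

(b) *Every process satisfies $E(t)\ge W(t)-2\|u\|\,\mu_t[0,t_1]$ for all $t\ge t_1$.*

(c) *Every process with $|S|=|\Omega|=2$ and periodic $\omega$ satisfies*
$$\limsup_{T\to\infty}\frac1T\int_{t_1}^TG(t)\,dt\ge0.$$

Thus either the player is optimistic at every date, apart from the vanishing effect of her arbitrary initial play, or a periodic opponent can make her pessimistic on average. The proof uses a convexity inequality of Kato's type [10]. Its converse part adapts the resolvent method of Phillips [13], which is also familiar from the theory of completely positive kernels [1]. Here the resolvent need not vanish on the negative half-line, and this part must be controlled separately.

*Proof.* For $y$ defined on $R$, write $Ky(t)=\int_0^\infty k(x)y(t-x)\,dx$.

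(a) ⇒ (b). Write $\Phi''(s)=\int e^{-sx}m(dx)$. Since $\Phi$ is increasing and $\Phi(0+)=1$, the integral $\int_0^1s\Phi''(s)\,ds$ is finite. Hence $\int\min(1,x^{-2})\,m(dx)<\infty$. Put $\gamma=m\{0\}/2$, and $\Pi(dx)=x^{-2}m(dx)$ on $(0,\infty)$. Then, for some real $\beta$,
$$\Phi(s)=1+\beta s+\gamma s^2+\int\big(e^{-sx}-1+sx1_{\{x\le1\}}\big)\Pi(dx).\tag{8}$$

Let $\mathcal D$ consist of the smooth functions on $R$ that vanish on $(-\infty,0]$ and are bounded together with each derivative. Define on $\mathcal D$
$$Dg(t)=g(t)+\beta g'(t)+\gamma g''(t)+\int\big(g(t-x)-g(t)+xg'(t)1_{\{x\le1\}}\big)\Pi(dx).$$
Both $D$ and $K$ preserve $\mathcal D$, and Laplace transforms show that they are inverse to each other.

For $\eta>0$ and $v\in R^S$, let $V(v)=\eta\log\big(|S|^{-1}\sum_ae^{v_a/\eta}\big)$. This function is convex and vanishes at 0. It satisfies $V(v)\le\max_av_a$ and $V(v)-\nabla V(v)\cdot v\ge-\eta\log|S|$.

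Take $y\in\mathcal D^S$ and $v=Ky$. In $D(V(v))-\nabla V(v)\cdot Dv$ the terms in $\beta$ cancel, while those in $\gamma$ and $\Pi$ are nonnegative by convexity. Therefore $D(V(v))-\nabla V(v)\cdot y\ge-\eta\log|S|$. Applying $K$,
$$K\big(\nabla V(Ky)\cdot y\big)(t)\le\max_aKy_a(t)+\eta\log|S|.\tag{9}$$
By mollification, (9) holds for all bounded measurable $y$ that vanish at negative dates.

Given a process and $t\ge t_1$, let $y_a=u(a,\omega(\cdot))$, extended by zero. To handle ties, choose $h\in\mathcal D^S$ such that $\sigma(\tau)$ is the unique maximizer of $h(\tau)$ for all but finitely many $\tau\in(t_1,t)$. Apply (9) to $y+\zeta Dh$, with $\zeta>0$. As $\eta\to0$, the mixed strategy $\nabla V(Ky+\zeta h)$ tends to $\sigma$ almost everywhere on $(t_1,t)$. Before $t_1$, the payoff of any mixed strategy differs from that of $\sigma$ by at most $2\|u\|$. Letting $\zeta\to0$ and dividing by $H(t)$ gives (b).

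(b) ⇒ (c). This holds because $\mu_t[0,t_1]\to0$.

(c) ⇒ (a). We first show that
$$\int_{\{Ky>0\}}(Ky-y)\,dt\ge0\qquad\text{for all real }y\in L^1(R).\tag{10}$$

Let $y$ be a step function of period $P$ with two values, and put $v=Ky$. Consider the game of Section 3, with risky payoff $y$ and safe payoff $\theta$. For almost every $\theta$, the set $\{v=\theta\}$ is null and, as in Lemma 1, the best replies form a path.

Let $x$ be the stream of realized payoffs, extended by zero. Since $W-Kx\to0$ and $\int_0^TKx=\int_0^Tx(\tau)H(T-\tau)\,d\tau$, the time average of $W-x$ tends to zero. Also $E(t)-x(t)=1_{\{\mu_ty>\theta\}}(\mu_ty-y(t))$ for almost every $t\ge t_1$, and $\mu_ty-v(t)\to0$. Thus (c) gives $\int_0^P1_{\{v>\theta\}}(v-y)\ge0$. Averaging over $\theta\in[\theta_0,2\theta_0]$, where $\theta_0>0$, we get
$$\int_0^Pp(v)(v-y)\,dt\ge0.\tag{11}$$
Here $p$ is Lipschitz and nondecreasing, equal to 0 below $\theta_0$ and to 1 above $2\theta_0$.

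Every bounded periodic $y$ is a weak* limit of periodic step functions with values $\pm\|y\|_\infty$. Their images under $K$ converge boundedly and pointwise, so (11) holds for $y$.

If $y$ is bounded and compactly supported, periodize it and let $P\to\infty$. On $[-P/2,P/2]$ the periodization of $Ky$ differs from $Ky$ by $o(1)$ in $L^1$. Hence $\int_Rp(Ky)(Ky-y)\ge0$. This extends to $L^1$ by approximation, and $\theta_0\to0$ yields (10).

Fix $\lambda>1$. For $z=\lambda Ky-y$, (10) gives
$$\int z^+\ge\int_{\{Ky>0\}}z\ge(\lambda-1)\int(Ky)^+.\tag{12}$$
Applying this to $-y$ as well, we get $\|z\|_1\ge(\lambda-1)\|Ky\|_1$. So $\lambda K-I$ is bounded below on real, and hence on complex, $L^1(R)$. Testing it on $n^{-1}e^{i\xi t}1_{[0,n]}$, with $n\to\infty$, shows that $\lambda\hat k(i\xi)\ne1$ for all real $\xi$.

Wiener's lemma says that, under this condition, $\lambda K-I$ has an inverse that is a multiple of the identity plus convolution with an integrable function. Applying the inverse to $k$, we obtain a real $r=r_\lambda\in L^1(R)$ with
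$$\lambda k*r-r=k.\tag{13}$$
For any $z\in L^1$, the function $y=\lambda r*z-z$ satisfies $Ky=r*z$ and $\lambda Ky-y=z$. By (12), $z\le0$ implies $r*z\le0$. Thus $r\ge0$, and (13) gives $\int r=1/(\lambda-1)$.

Put $J(x)=\int_{-\infty}^{-x}r$ for $x\ge0$, and fix $\ell>0$. Since $k$ vanishes at negative dates, (13) yields
$$J(x)=\lambda\int_0^\infty k(w)J(x+w)\,dw\ge\lambda H(\ell)J(x+\ell).$$
Hence $J(j\ell)\le(\lambda H(\ell))^{-j}/(\lambda-1)$. Summing over $j\ge2$, we find that for all $s>0$ and $n\ge0$,
$$\lambda^2\int_{-\infty}^{-2\ell}|t|^ne^{-st}r(t)\,dt\to0\qquad\text{as }\lambda\to\infty.\tag{14}$$

In particular, on any bounded interval of positive $s$, the transform $\hat r(s)=\int_Re^{-st}r(t)\,dt$ is finite for large $\lambda$. By (13),
$$\lambda^2\hat r-\lambda=\frac{\lambda\Phi}{\lambda-\Phi}.$$
The right side tends to $\Phi$ together with all derivatives. So, for $n\ge2$,
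$$(-1)^n\Phi^{(n)}(s)=\lim_{\lambda\to\infty}\lambda^2\int_Rt^ne^{-st}r(t)\,dt.$$
For even $n$ this is nonnegative. For odd $n\ge3$, (14) shows that it is at least $-(2\ell)^{n-2}\Phi''(s)$. Letting $\ell\to0$ proves (a). ∎

For the gamma density $k(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ we have $\Phi(s)=(1+s)^\alpha$. So the Rosy Theorem holds exactly for $1\le\alpha\le2$, while belief affirming requires $\alpha=1$. For the sliding window $k=1_{[0,1]}$ we have $\Phi(s)=1+s/2+s^2/12-s^4/720+\cdots$. The fourth derivative is negative near zero, and the Rosy Theorem fails.

Formula (8) says that $\Phi-1$ is the Laplace exponent of a Lévy process without positive jumps. The optimistic densities are thus scale functions of such processes, with parameter $-1$; see [11].

## 5. TIME CONSISTENCY AND BELIEF AFFIRMING

Our first example shows that the supremum in the definition of $\delta$ cannot be moved inside the integral, and that Corollary 1 does not extend to all averaging functions.

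**EXAMPLE 1.** Call $[n,n+1)$ *day* $n$. Identify $x\in[0,1)$ with its sequence of binary digits, written as $x_i=\pm1$. Put $N_j=4^{j^2}$. For $t<1$ let $\mu_t$ be uniform.

For $t=n+x$ with $n\ge1$, let $\mu_t$ be the law of $j+x'$, where the day $j$ is uniform on $\{0,\dots,n-1\}$. Given $j$, the digits of $x'$ are independent, with mean $2^{j-n}x_i$ for $i\le N_j$ and mean zero for $i>N_j$. The density of $\mu_t$ is a step function, and $f$ is forgetful. We show that
$$\delta(t)\to0,\qquad\text{although}\qquad\inf_{t\ge\tau+1}\|\mu_\tau-\mu_t^\tau\|\to1\ \text{ as }\tau\to\infty.$$

Fix $t=n+x$ and $l<j<n$. Draw $\tau=j+x'$ from $\mu_t$ conditioned on day $j$, and then $l+x''$ from $\mu_\tau$ conditioned on day $l$. The law of $l+x''$ is $\mu_t$ conditioned on day $l$.

We use the tensorization of maximal correlation [15]. Let $\chi_i'$ and $\chi_i''$ be the digits of $x'$ and $x''$, standardized to have mean zero and variance one. Since $x_i'$ has no larger variance than $x_i''$, we have $\mathbb E(\chi_i''\mid x')=r_i\chi_i'$ with $0\le r_i\le2^{l-j}$. Expanding in the orthonormal basis of finite products of the $\chi_i''$ shows that $\Pr(l+x''\in B\mid x')$ has standard deviation at most $2^{l-j}$, for every $B$.

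Averaging over $l<j$, we see that $\mu_\tau(B)$ has mean $\mu_t^j(B)$ and standard deviation at most $1/j$. Also $\|\mu_t^\tau-\mu_t^j\|\le1/j$. Hence
$$\delta(t)\le\frac1n\Big(1+\sum_{j=1}^{n-1}\frac2j\Big)\to0.$$
By Theorem A, $f$ is belief affirming in probability.

Now fix any $\tau=j+x'$ and $t\ge\tau+1$. On day $l$, where $2\sqrt j\le l<j$, consider the statistic
$$Z(l+x'')=N_l^{-1}\sum_{i\le N_l}x_i'x_i''.$$
Given the day, its mean is $2^{l-j}$ under $\mu_\tau$ and at most $2^{l-j-1}$ under $\mu_t$. Both variances are at most $4^{-4j}$. Let $B$ consist of the dates in these days at which $Z>\frac34\,2^{l-j}$. By Chebyshev's inequality, $\mu_\tau(B)\to1$ and $\mu_t^\tau(B)\to0$, uniformly in $t$.

Taking $t=\tau+1$ and using (1), we conclude that $f$ is not asymptotic in total variation to any time-consistent function.

The last two examples are smooth perturbations of fictitious play. Both have bounded revision and $f(t,t)=t^{-1}(1+O(1/t))$, so that $t^+/t\to e$.

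**EXAMPLE 2.** Let $f(t,\cdot)$ be proportional to $1+\tau\cos t/(2+t^2)$. Then $f(t,\tau)=t^{-1}(1+O(1/t))$, and $f$ is belief affirming in probability by Theorem A. Differentiation gives
$$\psi(t,\tau)=\frac{\sin t}t\Big(\frac12-\frac\tau t\Big)+O(t^{-2}).$$
For $y=1_{[0,t/2]}$ and $t\le s\le t^+$, we get $\psi_sy=\frac12(v-v^2)\sin s+O(1/t)$. Here $v=t/(2s)$ lies in $[\frac16,\frac12]$ for large $t$. So $\varepsilon(t)$ stays away from zero, and by Theorem B, $f$ is not belief affirming.

**EXAMPLE 3.** Let $f(t,\cdot)$ be proportional to $1+\cos(t\tau)/(2+t^2)$. Now
$$\psi(t,\tau)=-\frac{\tau\sin(t\tau)}{t^2}+O(t^{-3}),$$
so $\int_0^t|\psi(t,\tau)|\,d\tau\to1/\pi$. In total variation, the identity $\psi=0$ fails by the same order as in Example 2.

However, for $|y|\le1$ and $n\le s\le n+1$,
$$\psi_sy=-s^{-2}\int_0^n\tau y(\tau)\sin(s\tau)\,d\tau+O(1/n).$$
By Plancherel's theorem the integral has norm $O(n^{3/2})$ in $L^2(ds)$. Hence $\int_n^{n+1}|\psi_sy|\,ds=O(n^{-1/2})$ uniformly in $y$, and $\varepsilon(t)=O(t^{-1/2})$. By Theorem B, $f$ is belief affirming in every game.

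*Remark.* For regular averaging functions that are neither stationary nor of bounded revision, Theorem A gives a necessary condition for belief affirming in all games. We do not have an exact condition for them.
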